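\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{dsfont}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Minimal Winding Number Fluctuations for Chiral Random Matrices: \\ Isoperimetric Inequalities for Gaussian Fields in the Unitary Case}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how weakly the winding number in class AIII can fluctuate when its mean $N\theta$ is prescribed. Here $0<\theta<1$, and the chiral block is an $N\times N$ Gaussian field with centered, independent and identically distributed entries. Among two-matrix models, a random Su-Schrieffer-Heeger chain minimizes the average of every convex function of the winding number, for every $N$. For $N\geq2$ and $\theta\neq1/2$, a third hopping matrix can make the variance strictly smaller. For $\theta=1/2$, no chain with independent hopping matrices and no field with real covariance achieves this. For fixed $\theta$ and large $N$, the infimum of the variance over all such chains is asymptotic to $\sqrt{N\theta(1-\theta)/\pi}$, and a lower bound of the same order in $N$ holds for all fields built from finitely many matrices.
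\end{abstract}

\maketitle

\section{Introduction}
\label{secI}

A gapped one-dimensional lattice with a sublattice symmetry carries an integer invariant, the winding number of its Bloch Hamiltonian. Without time-reversal invariance such a system belongs to class AIII of the tenfold way \cite{AZ,Ryu}, and the invariant fixes the net number of zero modes at an end of the sample \cite{PSB}. The standard example is the Su-Schrieffer-Heeger (SSH) chain \cite{SSH}, in which hopping inside a unit cell competes with hopping to the next cell. If the cell is large and complicated, it is reasonable to replace the hopping amplitudes by random matrices. The invariant then becomes a random variable.

The study of its distribution began with a trigonometric model \cite{BHWGG} and continued with general combinations of two Gaussian matrices \cite{HKGG23}. For these two-matrix models, Hahn, Kieburg, Gat and Guhr \cite{HKGG} related the mean to the Berry phase of the coefficient functions. Under non-degeneracy assumptions they found Gaussian fluctuations with a variance of order $\sqrt N$, where $N$ is the matrix dimension. The mean has since been computed for non-Gaussian two-matrix models and for Gaussian fields with general covariance \cite{YK}, and a Gaussian limit has been obtained for a model in the symplectic class \cite{THGGK}.

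In all these works the model is given and its statistics is computed. We reverse the point of view: \emph{which model produces a prescribed mean winding number with the least fluctuations?} We are not aware of an earlier treatment of this question.

Geometry suggests a candidate. The coefficient functions of a two-matrix model trace a curve on the Bloch sphere. If this curve is simple and smooth, the mean measures the enclosed area and the leading term of the variance measures the length \cite{CE}. Circles are the shortest curves with a given Berry phase, in a projective space of any dimension \cite{Montgomery,HS}, and a circle is the curve of a random SSH chain. This argument, however, concerns only the leading order in $N$ for a fixed curve. The closest result at finite $N$ is a theorem of Abreu \cite{Abreu}, by which the spectrum of the Toeplitz operator of a subset of the sphere is majorized by that of a cap. It applies to two-matrix models with a simple curve, and it is one of our ingredients.

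We show that the SSH chain is optimal among all two-matrix models, for every $N$ and every convex measure of the fluctuations. In contrast to the inequality for the length, this does not extend to higher dimensions. For $N\geq2$ and any Berry phase other than $0$ or $\pi$, a weak hopping over a long distance reduces the variance. At Berry phase $\pi$ the SSH variance remains minimal among chains with independent hopping matrices and among fields with real covariance, however many matrices they contain. The reason is an identity that expresses the variance by signs of real random determinants of odd dimension. We also show that no such chain improves on the leading order in $N$, and we give a lower bound of order $\sqrt N$ that requires no symmetry of the covariance.

Section~\ref{secII} sets up the problem and collects the known facts that we use. The results are stated in Sec.~\ref{secIII} and proved in Appendix~\ref{app}. Section~\ref{secIV} lists what remains open.

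\section{Concepts}
\label{secII}

We define the model in Sec.~\ref{secIIA} and two subclasses of it in Sec.~\ref{secIIB}. In Sec.~\ref{secIIC} we recall how two-matrix models are tied to the spherical ensemble. The order by which we compare fluctuations is explained in Sec.~\ref{secIID}.

\subsection{Posing the Problem and Previous Results}
\label{secIIA}

We consider Hamiltonians
\begin{equation}\label{model}
H(p)=\begin{bmatrix}0&K(p)\\K^\dag(p)&0\end{bmatrix},\qquad K(p)=\sum_{j=1}^r v_j(p)K_j .
\end{equation}
The $K_j$ are independent complex Ginibre matrices of dimension $N$, that is, their entries are independent standard complex Gaussians. The number $r$ is finite but arbitrary. The vector $v(p)\in\mathbb{C}^r$ is continuously differentiable, $2\pi$-periodic and normalized to $\|v(p)\|=1$. We call $K(p)$ a \emph{field}. Its covariance function is $S(p,q)=v^\dag(p)v(q)$, and $r=2$ is the two-matrix model of Ref.~\onlinecite{HKGG}.

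Singular matrices have real codimension two, so almost surely $K(p)$ is invertible for all $p$. The winding number and its ensemble average \cite{HKGG,YK} are
\begin{equation}\label{mean}
W=\frac1{2\pi i}\int_0^{2\pi}dp\,\tr K^{-1}(p)K'(p),\qquad
\langle W\rangle=N\theta,\qquad \theta=\frac1{2\pi i}\int_0^{2\pi}dp\,v^\dag(p)v'(p).
\end{equation}
Thus, up to a sign convention, $2\pi\theta$ is the Berry phase of $v$. Multiplying $v$ by $e^{ip}$ shifts $\theta$ by one and $W$ by $N$, and for $\theta=0$ a constant field does not fluctuate at all. We therefore assume
\begin{equation}
0<\theta<1,\qquad\text{and abbreviate}\qquad x=\theta(1-\theta).
\end{equation}
The problem is to minimize the fluctuations of $W$ over $v$ at given $N$ and $\theta$.

\subsection{Chains and Real Fields}
\label{secIIB}

A \emph{chain} is a field with independent hopping matrices,
\begin{equation}\label{chain}
K(p)=\sum_{n\in\mathbb{Z}}\sqrt{\rho_n}\,e^{inp}K_n,\qquad \rho_n\geq0,\qquad\sum_n\rho_n=1,\qquad\sum_n n\rho_n=\theta ,
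\end{equation}
with finitely many non-zero weights. The weight $\rho_n$ is the strength of the hopping across $n$ cells. The \emph{SSH chain} has $\rho_0=1-\theta$ and $\rho_1=\theta$. We write $W_\theta$ for its winding number and $V_N(\theta)$ for the variance of $W_\theta$.

A field is \emph{real} if, after a fixed unitary mixing of the $K_j$,
\begin{equation}\label{real}
v(p)=e^{i\gamma(p)}y(p),\qquad y(p)\in\mathbb{R}^r,
\end{equation}
with continuously differentiable real $\gamma$ and $y$. Equivalently, its covariance is real in the centering gauge of Ref.~\onlinecite{HKGG}. Since $2\pi\theta=\gamma(2\pi)-\gamma(0)$ is a multiple of $\pi$, a real field with $0<\theta<1$ has $\theta=1/2$ and $y(p+2\pi)=-y(p)$. The curve $y$ is otherwise arbitrary. The SSH chain with $\theta=1/2$ is real, with $y=(\cos(p/2),\sin(p/2))$.

\subsection{Two Matrices and the Spherical Ensemble}
\label{secIIC}

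For $r=2$ and $v=(a,b)$ we have $\det K(p)=\det K_1\prod_j[a(p)+z_jb(p)]$, where the $z_j$ are the eigenvalues of $K_1^{-1}K_2$. Hence
\begin{equation}\label{linear}
W=\sum_{j=1}^N\nu(z_j),
\end{equation}
where the \emph{index function} $\nu(z)$ is the winding number of $a(p)+zb(p)$. The $z_j$ form the spherical ensemble \cite{Krishnapur}. With respect to the uniform measure $d\mu=d^2z/[\pi(1+|z|^2)^2]$ on the sphere, this is the determinantal process with kernel
\begin{equation}\label{kernel}
\mathcal{K}(z,z')=\sum_{k=0}^{N-1}e_k(z)e_k^*(z'),\qquad e_k(z)=\sqrt{N\binom{N-1}{k}}\,\frac{z^k}{(1+|z|^2)^{(N-1)/2}} .
\end{equation}
The $e_k$ are orthonormal and span a space $\mathcal{H}_N\subset L^2(\mu)$. The case $N=1$ of \eqref{mean} gives $\int\nu\,d\mu=\theta$.

Let $\mathcal{N}(\Omega)$ be the number of points in a Borel set $\Omega$, and let $T_\Omega$ be the compression to $\mathcal{H}_N$ of the multiplication by $\mathds{1}_\Omega$. Then $\mathcal{N}(\Omega)$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $T_\Omega$ \cite{HKPV}. The index function of the SSH chain is the indicator of a cap of measure $\theta$. For this cap $T_\Omega$ is diagonal in the basis \eqref{kernel}, with eigenvalues
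\begin{equation}\label{cap}
\lambda_k(\theta)=\Prob(X_\theta\geq k),\qquad\sum_{j=1}^k\lambda_j(\theta)=\langle\min(X_\theta,k)\rangle,\qquad k=1,\ldots,N .
\end{equation}
Here $X_\theta$ is binomial with $N$ trials and success probability $\theta$.

We need three further facts.
\begin{enumerate}
\item[(i)] If $\mu(\Omega)=\theta$, the spectrum of $T_\Omega$ is majorized by \eqref{cap}: the sum of its $k$ largest eigenvalues is at most $\langle\min(X_\theta,k)\rangle$, with equality for $k=N$. This is Theorem 1.5 of Ref.~\onlinecite{Abreu}, which builds on Refs.~\onlinecite{LS,DTG}. A short proof is included in Appendix~\ref{appB}.
\item[(ii)] If $N\geq2$, $\mu(\Omega)=\theta$ and the largest eigenvalue of $T_\Omega$ equals $\lambda_1(\theta)$, then $\Omega$ is a cap up to a null set \cite{Frank,KNOT}.
\item[(iii)] The process is negatively associated: bounded increasing functions of the configurations in two disjoint Borel sets have non-positive covariance \cite{Ghosh,Lyons}.
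\end{enumerate}

\subsection{Convex Order}
\label{secIID}

For integrable random variables we write $Y\preceq Y'$ if $\langle F(Y)\rangle\leq\langle F(Y')\rangle$ for every convex $F:\mathbb{R}\to\mathbb{R}$. For integer variables with equal means it suffices to test $F(y)=(y-k)_+$ with $k\in\mathbb{Z}$. The relation is preserved by a change of sign and by adding an independent variable to both sides. It holds exactly when the variables can be coupled such that $\langle Y'|Y\rangle=Y$, so that $Y'$ is $Y$ plus unbiased noise \cite{Strassen}.

\section{Results}
\label{secIII}

In Appendix~\ref{appB} we solve the problem for two matrices. \emph{For every $N\geq1$ and every two-matrix model with $\langle W\rangle=N\theta$,}
\begin{equation}\label{res1}
W_\theta\preceq W .
\end{equation}
\emph{For $N\geq2$ the variances are equal only if the index function is almost everywhere the indicator of a cap.} The coefficient curve may intersect or retrace itself, and the multicritical points set aside in Ref.~\onlinecite{HKGG} are allowed. In particular, the SSH chain minimizes all even central moments at once, and
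\begin{equation}
\langle e^{tW}\rangle\geq\prod_{k=1}^N\left[1+(e^t-1)\lambda_k(\theta)\right]\qquad\text{for all real }t .
\end{equation}

For more than two matrices the representation \eqref{linear} is not available, and we concentrate on the variance. Our tool is the following formula, derived in Appendix~\ref{appA}. With
\begin{equation}
u=v'-(v^\dag v')v,\qquad A(p,q)=\big[v^\dag(q)u(p)\big]\big[v^\dag(p)u(q)\big],\qquad h(s)=\sum_{j=0}^{N-1}s^j ,
\end{equation}
every field satisfies
\begin{equation}\label{var}
\Var W=-\frac1{4\pi^2}\int_{[0,2\pi]^2}dp\,dq\,\frac{h(|S(p,q)|^2)}{1-|S(p,q)|^2}\,A(p,q),
\end{equation}
where the integrand is set to zero if $|S|=1$. For $r=2$ this is the integrated two-point function of Ref.~\onlinecite{HKGG}, and the stationary scalar case is treated in Ref.~\onlinecite{BF}. For a chain, \eqref{var} becomes
\begin{equation}\label{varchain}
\Var W=\frac1\pi\int_0^\pi dt\,\frac{h(|\chi|^2)\,|\chi'|^2}{1-|\chi|^2},\qquad\chi(t)=\sum_n\rho_ne^{i(n-\theta)t}.
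\end{equation}
The SSH chain has $1-|\chi|^2=4x\sin^2(t/2)$ and $|\chi'|^2=4x^2\sin^2(t/2)$. The minimal variance of a two-matrix model is therefore
\begin{equation}\label{VN}
V_N(\theta)=x\sum_{j=0}^{N-1}R_j(\theta),\qquad R_j(\theta)=\frac1\pi\int_0^\pi dt\left(1-4x\sin^2\frac t2\right)^j .
\end{equation}
Laplace's method gives $R_j\sim(4\pi xj)^{-1/2}$, so that $V_N(\theta)\sim\sqrt{Nx/\pi}$.

A third matrix can beat this value. We add a hopping of range $n$ to the SSH chain and keep $\theta$ fixed,
\begin{equation}\label{pert}
\rho_0=1-\theta+(n-1)\varepsilon,\qquad\rho_1=\theta-n\varepsilon,\qquad\rho_n=\varepsilon .
\end{equation}
In Appendix~\ref{appC} we show that \emph{for $N\geq2$ and $|n|\geq N$,}
\begin{equation}\label{res2}
\frac{d}{d\varepsilon}\Var W\Big|_{\varepsilon=0}=\big[n(1-2\theta)+\theta\big]\sum_{j=0}^{N-1}\big[R_j(\theta)-R_{N-1}(\theta)\big]+C_N(\theta),
\end{equation}
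\emph{where $C_N(\theta)$ does not depend on $n$.} The sum is strictly positive. If $\theta\neq1/2$, the derivative is thus negative for all sufficiently large $|n|$ with $n(1-2\theta)<0$. \emph{Hence, for every $N\geq2$ and $\theta\neq1/2$, some chain of three matrices has $\Var W<V_N(\theta)$.} For example, $C_2=0$, and for $N=2$ the derivative equals $2x[n(1-2\theta)+\theta]$. The effect is contrary to the geometric argument of Sec.~\ref{secI}, since the perturbation makes the curve longer: its squared speed is $\|u\|^2=x+n(n-1)\varepsilon$.

At $\theta=1/2$ the dependence on $n$ drops out of \eqref{res2}, and a parity constraint protects the SSH value. Given a real field \eqref{real} with $\theta=1/2$, let
\begin{equation}
\xi(p)=\sum_{k=1}^ry_k(p)\xi_k,\qquad L(p)=\sum_{k=1}^ry_k(p)L_k .
\end{equation}
The $\xi_k$ are standard real Gaussians and the $L_k$ are real Ginibre matrices of dimension $2j+1$, all independent. Because $\xi$ is antiperiodic, it has an odd number of zeros in $[0,2\pi)$. Consequently,
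\begin{equation}\label{Dj}
D_j=\sum_{p\in[0,2\pi):\ \xi(p)=0}\sgn\xi'(p)\,\sgn\det L(p)
\end{equation}
is almost surely an odd integer. In Appendix~\ref{appD} we prove that \emph{every real field with $\theta=1/2$ satisfies, for all $N$ and $r$,}
\begin{equation}\label{identity}
\Var W=\frac14\sum_{j=0}^{N-1}\frac1{4^j}\binom{2j}{j}\big\langle D_j^2\big\rangle .
\end{equation}
Since $D_j^2\geq1$ and $R_j(1/2)=4^{-j}\binom{2j}{j}$, it follows that
\begin{equation}\label{res3}
\Var W\geq V_N(1/2)=\frac{N}{2\cdot4^N}\binom{2N}{N}.
\end{equation}
\emph{The bound \eqref{res3} also holds for every chain with $\theta=1/2$, real or not.}

For $N=1$ every field has $\Var W\geq x=V_1(\theta)$, simply because $\langle W(W-1)\rangle\geq0$. Combining this with \eqref{res2} and \eqref{res3}, we arrive at a complete classification: \emph{the SSH chain has the least variance among all chains with the same $\theta\in(0,1)$ if and only if $N=1$ or $\theta=1/2$.}

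The gain from further hopping matrices does not reach the leading order. In Appendix~\ref{appE} we show that \emph{for fixed $\theta\in(0,1)$,}
\begin{equation}\label{res4}
\lim_{N\to\infty}\frac1{\sqrt N}\,\inf_{\rm chains}\Var W=\sqrt{\frac{\theta(1-\theta)}{\pi}} .
\end{equation}
The infimum is taken first, so the weights and the range of the hopping may depend on $N$.

Finally, we drop all symmetry assumptions. By Appendix~\ref{appF}, \emph{every field \eqref{model} with $\theta\in(0,1)$ satisfies}
\begin{equation}\label{res5}
\Var W\geq\frac{N\,\theta(1-\theta)}{\lceil\pi\sqrt N/2\rceil}.
\end{equation}
For fixed $\theta$, the infimum of the variance over all fields is therefore of the exact order $\sqrt N$. We do not claim that the constant in \eqref{res5} is sharp.

\section{Conclusions}
\label{secIV}

A fixed non-trivial Berry phase forces the winding number of the fields \eqref{model} to fluctuate on the scale $N^{1/4}$ at least. For two matrices the constraint takes a sharp form at every $N$: the winding number is distributed as that of the SSH chain plus unbiased noise. For chains of arbitrary range, the SSH variance is minimal to leading order in $N$, and it is exactly minimal only for $N=1$ or at Berry phase $\pi$. At that phase it is also minimal among all real fields.

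Three questions are left open. We have not found the exact infimum of the variance for $N\geq2$ and $\theta\neq1/2$, even among chains. We have not proved \eqref{res3} for fields of three or more matrices that are neither real nor chains. Likewise, we do not know whether \eqref{res4} persists when the infimum is taken over all fields.

\appendix
\section{Derivations}
\label{app}

Appendix~\ref{appA} provides the variance formula. The two-matrix model is treated in Appendix~\ref{appB}, the third matrix in Appendix~\ref{appC} and the case $\theta=1/2$ in Appendix~\ref{appD}. Appendices~\ref{appE} and~\ref{appF} contain the proofs of \eqref{res4} and \eqref{res5}.

\subsection{The Variance for an Arbitrary Covariance}
\label{appA}

Write $K[v]=\sum_jv_jK_j$. Let $v_1,v_2$ now denote two unit vectors, with $S=v_1^\dag v_2$ and $s=|S|^2<1$. Choose $u_i\perp v_i$ and put $\omega_i=\tr K[v_i]^{-1}K[u_i]$. We first show that
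\begin{equation}\label{twopoint}
\langle\omega_1\omega_2\rangle=G(s)\,(v_2^\dag u_1)(v_1^\dag u_2),\qquad G(s)=\frac{h(s)}{1-s}=\sum_{m=1}^\infty\min(m,N)\,s^{m-1}.
\end{equation}

The norm of each row of an inverse Ginibre matrix is distributed as the reciprocal modulus of a standard complex Gaussian. Hence $\|K[v_i]^{-1}\|^{3/2}$ is integrable. For $s\leq s_0<1$, the joint density of $K[v_1]$ and $K[v_2]$ is bounded by a constant times a fixed product of Gaussian densities. By H\"older's inequality, $\langle|\omega_1\omega_2|\rangle\leq C(s_0,N)\|u_1\|\|u_2\|$. Moreover, $\omega_i$ is integrable with mean zero, because $K[u_i]$ is independent of $K[v_i]$.

We decompose
\begin{equation}
u_1=\frac{v_2^\dag u_1}{1-s}(v_2-Sv_1)+u_1^\perp,\qquad u_2=\frac{v_1^\dag u_2}{1-s}(v_1-S^*v_2)+u_2^\perp ,
\end{equation}
with $u_i^\perp$ orthogonal to $v_1$ and $v_2$. The matrices $K[u_i^\perp]$ are independent of the pair $K[v_1],K[v_2]$, and their joint law is invariant under a common phase. They therefore do not contribute to $\langle\omega_1\omega_2\rangle$. Next, $K[v_1]^{-1}K[v_2]=\sqrt{1-s}\,(Z+z_0)$, where $Z$ belongs to the spherical ensemble and $z_0=S/\sqrt{1-s}$. As $\langle\tr Z\rangle=0$, we obtain
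\begin{equation}
\langle\omega_1\omega_2\rangle=\frac{(v_2^\dag u_1)(v_1^\dag u_2)}{(1-s)^2}\,\big\langle\tr Z\,\tr(Z+z_0)^{-1}\big\rangle .
\end{equation}
By \eqref{kernel}, and with the scalar product of $L^2(\mu)$, the last average is
\begin{equation}
\sum_{k=0}^{N-1}\Big(e_k,\frac{z\,e_k}{z+z_0}\Big)-\sum_{k,l=0}^{N-1}\Big(e_k,\frac{e_l}{z+z_0}\Big)(e_l,z\,e_k).
\end{equation}
All integrals converge absolutely. For $k<N-1$ the function $ze_k$ is a multiple of $e_{k+1}$, and the two terms cancel. For $k=N-1$ the second term vanishes by rotation invariance. The angular average of $z/(z+z_0)$ is the indicator of $|z|>|z_0|$, and $\tau=|z|^2/(1+|z|^2)$ is uniform under $\mu$. What remains is $N\int_s^1\tau^{N-1}d\tau=1-s^N$, which proves \eqref{twopoint}.

Now let $\widetilde W$ be the winding number obtained by replacing $K_j$ with $\eta K_j+\sqrt{1-\eta^2}K_{r+j}$, where $0\leq\eta<1$ and the $K_{r+j}$ are new independent Ginibre matrices. We have $\tr K^{-1}K'=Nv^\dag v'+\tr K[v]^{-1}K[u]$. We apply \eqref{twopoint} in $\mathbb{C}^{2r}$, where each overlap acquires a factor $\eta$. Fubini's theorem gives
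\begin{equation}\label{cov}
\Cov(W,\widetilde W)=-\frac{\eta^2}{4\pi^2}\int dp\,dq\,G(\eta^2|S|^2)\,A=\sum_{m=1}^\infty\min(m,N)\,\eta^{2m}Q_m ,
\end{equation}
with coefficients $Q_m=-(2\pi)^{-2}\int dp\,dq\,|S|^{2m-2}A$ that do not depend on $N$.

Since $u\perp v$, we have $|A|\leq(1-|S|^2)\|u(p)\|\|u(q)\|$. The integrand in \eqref{cov} is thus bounded uniformly in $\eta$. The covariance \eqref{cov} is also the variance of the image of $W$ under the Ornstein-Uhlenbeck operator with correlation $\sqrt\eta$. This image tends to $W$ in $L^1$ as $\eta\to1$, so $W$ is square integrable by Fatou's lemma. Its Hermite expansion now shows that \eqref{cov} is a power series with non-negative coefficients which tends to $\Var W$. Dominated convergence yields \eqref{var}, and we record
\begin{equation}\label{chaos}
\Var W=\sum_{m=1}^\infty\min(m,N)\,Q_m,\qquad Q_m\geq0 .
\end{equation}
For a chain, $|S(p,q)|=|\chi(q-p)|$ and $A(p,q)=-|\chi'(q-p)|^2$. Both are even and $2\pi$-periodic in $q-p$, which gives \eqref{varchain}.

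\subsection{Convex Order in the Two-Matrix Model}
\label{appB}

We begin with fact (i) of Sec.~\ref{secIIC}. The recursion below is a dual form of the one-step estimate in Ref.~\onlinecite{Abreu}. Let $M_0,M_1:\mathcal{H}_N\to\mathcal{H}_{N+1}$ be the multiplications by $(1+|z|^2)^{-1/2}$ and $z(1+|z|^2)^{-1/2}$. They map $e_k$ to $\sqrt{(N-k)/(N+1)}\,e_k$ and $\sqrt{(k+1)/(N+1)}\,e_{k+1}$, respectively. Indicating the dimension by a superscript, we have
\begin{equation}
T_\Omega^{(N)}=\sum_iM_i^\dag T_\Omega^{(N+1)}M_i,\qquad\sum_iM_i^\dag M_i=1,\qquad\sum_iM_iM_i^\dag=\frac N{N+1}.
\end{equation}
If $\Pi$ is a projection of rank $k$ with $0<k<N$, the operator $\frac{N+1}N\sum_iM_i\Pi M_i^\dag$ lies between $0$ and $1$ and has trace $k+k/N$. Let $N\sigma_N(k)$ be the sum of the $k$ largest eigenvalues of $T_\Omega^{(N)}$. Ky Fan's maximum principle then gives
\begin{equation}
\sigma_N(k)\leq\Big(1-\frac kN\Big)\sigma_{N+1}(k)+\frac kN\,\sigma_{N+1}(k+1).
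\end{equation}
The weights are those of a P\'olya urn with $k$ white balls among $N$, whose white fraction converges to a beta variable $B$ with parameters $(k,N-k)$. We iterate and use the trivial bound $\sigma_M(l)\leq\min(l/M,\theta)$, to find $N\sigma_N(k)\leq N\langle\min(B,\theta)\rangle=\langle\min(X_\theta,k)\rangle$. The last equality holds because both sides vanish at $\theta=0$ and have the same derivative, namely $N$ times the probability of fewer than $k$ successes in $N-1$ trials.

We extend $W_\theta$ to all real $\theta$ by $W_0=0$ and $W_{\theta+1}=W_\theta+N$. By \eqref{cap}, its law is continuous in $\theta$, and $W_{1-\theta}$ is distributed as $N-W_\theta$. The proof of \eqref{res1} has three steps.

\emph{One set.} Consider the average of a convex $F$ over a sum of independent Bernoulli variables. If two parameters $\lambda,\lambda'$ vary with fixed sum, this average is a constant plus $\lambda\lambda'\langle F(Y+2)-2F(Y+1)+F(Y)\rangle$, where $Y$ is the sum of the other variables. It does not decrease when $\lambda$ and $\lambda'$ approach each other. A majorized parameter vector thus gives a larger variable in the convex order, as is well known \cite{Hoeffding,Gleser}. By (i),
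\begin{equation}\label{step1}
W_{\mu(\Omega)}\preceq\mathcal{N}(\Omega).
\end{equation}

\emph{Merging caps.} For independent SSH winding numbers we claim
\begin{equation}\label{step2}
W_{\theta_1+\theta_2}\preceq W_{\theta_1}+W'_{\theta_2}.
\end{equation}
After integer shifts, and if necessary the reflection $\theta_i\to1-\theta_i$, we may assume $\theta_i\geq0$ and $\theta_1+\theta_2\leq1$. We realize $X_{\theta_1}$ and $X_{\theta_2}$ as the counts of two exclusive outcomes in the same $N$ trials, so that their sum is $X_{\theta_1+\theta_2}$. Then
\begin{equation}
\langle\min(X_{\theta_1},k_1)\rangle+\langle\min(X_{\theta_2},k_2)\rangle\leq\langle\min(X_{\theta_1+\theta_2},k_1+k_2)\rangle
\end{equation}
for $0\leq k_1,k_2\leq N$. By \eqref{cap}, the $2N$ Bernoulli parameters on the right of \eqref{step2} are majorized by those on the left, padded with zeros. This proves the claim.

\emph{Decoupling the levels.} Suppose first that $\nu$ is any bounded measurable integer function. Write $\nu=m+\sum_{l=1}^J\mathds{1}_{\Omega_l}$ with $m\in\mathbb{Z}$ and $\Omega_1\supset\cdots\supset\Omega_J$, and put
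\begin{equation}
Y_1=\mathcal{N}(\Omega_1),\qquad Y_2=\sum_{l=2}^J\mathcal{N}(\Omega_l).
\end{equation}
The total number of points is fixed, so $Y_1$ is a decreasing function of the configuration outside $\Omega_1$. On the other hand, $Y_2$ is an increasing function of the configuration inside $\Omega_1$. Fact (iii) gives $\Prob(Y_1\geq j,\,Y_2\geq j')\geq\Prob(Y_1\geq j)\,\Prob(Y_2\geq j')$. For integer $k$ we also have
\begin{equation}
(Y_1+Y_2-k)_+=\sum_{j\in\mathbb{Z}}\mathds{1}_{\{Y_1\geq j\}}\mathds{1}_{\{Y_2\geq k+1-j\}} .
\end{equation}
Hence $Y_1+Y_2$ dominates the sum of independent copies of $Y_1$ and $Y_2$ in the convex order. By induction on $J$, the sum $\sum_l\mathcal{N}(\Omega_l)$ dominates the sum of independent copies of its terms. Together with \eqref{step1} and \eqref{step2}, this proves \eqref{res1} for bounded $\nu$.

A general index function is integrable. Truncating it at $\pm J$ changes the sum \eqref{linear} by an amount that tends to zero in $L^1$ as $J\to\infty$. The inequalities for $(y-k)_+$ pass to the limit, and \eqref{res1} follows.

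We turn to equality. The function $\nu$ is square integrable by Appendix~\ref{appA} with $N=1$. Since $k^2\geq|k|$ for integers,
\begin{equation}
\Var W=\frac12\int d\mu(z)\,d\mu(z')\,[\nu(z)-\nu(z')]^2|\mathcal{K}(z,z')|^2\geq\sum_{l\in\mathbb{Z}}\Var\mathcal{N}(\{\nu\geq l\})\geq V_N(\theta).
\end{equation}
The last step uses \eqref{step1}, \eqref{step2} and truncation. The kernel is non-zero almost everywhere, so equality forces $|\nu(z)-\nu(z')|\leq1$ almost everywhere. As $0<\theta<1$, this means $\nu=\mathds{1}_\Omega$ with $\mu(\Omega)=\theta$. The variance is then $\tr(T_\Omega-T_\Omega^2)$, a strictly Schur-concave function of the spectrum. By (i), equality requires the spectrum \eqref{cap}, and by (ii) the set $\Omega$ is a cap.

\subsection{Adding a Third Matrix}
\label{appC}

Let $d_n=2-2\cos nt$, $d=d_1$ and $s=|\chi|^2$. For the weights \eqref{pert} we have
\begin{equation}
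e^{i\theta t}\chi=1+\theta(e^{it}-1)+\varepsilon\psi,\qquad-ie^{i\theta t}\chi'=x(e^{it}-1)+\varepsilon\big[n(e^{int}-e^{it})-\theta\psi\big],
\end{equation}
with $\psi=e^{int}-1-n(e^{it}-1)$. Both $(1-s)/d$ and $|\chi'|^2/d$ are polynomials in $\varepsilon$ and $\cos t$, and at $\varepsilon=0$ they equal $x$ and $x^2$. We may therefore differentiate \eqref{varchain} under the integral. With
\begin{equation}
\zeta=2\Re\big[(e^{-it}-1)\psi\big]=d_n-d_{n-1}+(1-2n)d ,
\end{equation}
the derivatives at $\varepsilon=0$ are
\begin{equation}
\partial_\varepsilon s=nd-d_n+\theta\zeta,\qquad\partial_\varepsilon|\chi'|^2=x\big[n(d_n-d_{n-1}-d)-\theta\zeta\big].
\end{equation}
We introduce $g(s)=(1-s)h'(s)=\sum_{j=0}^{N-1}(s^j-s^{N-1})$ and evaluate $h$ and $g$ at $s=1-xd$. The derivative of the integrand is then
\begin{equation}\label{dint}
\frac hd\big[(n-1)d_n-nd_{n-1}\big]+\frac gd\big[nd-d_n+\theta\zeta\big].
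\end{equation}

The Fej\'er kernel $d_m/d$ has the Fourier coefficients $(|m|-|k|)_+$. For a trigonometric polynomial $P=\sum_kP_ke^{ikt}$ of degree at most $|m|$, this implies
\begin{equation}
\int_0^{2\pi}\frac{dt}{2\pi}\,P\,\frac{d_m}d=|m|\,P|_{t=0}-\Lambda(P),\qquad\Lambda(P)=\sum_k|k|P_k .
\end{equation}
Both $h$ and $g$ have degree at most $N-1$, and at $t=0$ they equal $N$ and $0$. For $|n|\geq N$ the formula applies with $m=n$ and $m=n-1$. Since $(n-1)|n|=n|n-1|$, the first term of \eqref{dint} averages to $\Lambda(h)$. The second averages to $\Lambda(g)$ plus $n+\theta(1-2n)$ times the mean of $g$, and this mean is $\sum_j(R_j-R_{N-1})$. We arrive at \eqref{res2} with $C_N(\theta)=\Lambda(h+g)$. For $N=2$ we have $h+g=2$, so $C_2=0$.

\subsection{Real Fields and Signs of Determinants}
\label{appD}

Let $E,E'$ be independent real Ginibre matrices of dimension $M=2j+1$, and put $E_\phi=E\cos\phi+E'\sin\phi$. We need the correlation
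\begin{equation}
\Sigma(\cos\phi)=\langle\sgn\det E_0\,\sgn\det E_\phi\rangle .
\end{equation}
Such signs are the spin variables of Tribe and Zaboronski \cite{TZ}. As in their work, the computation is easy because the sign removes the modulus from a Jacobian.

The zeros of $\det E_\phi$ are almost surely simple, and at each of them $\sgn\det E_\phi$ jumps by $2\sgn\partial_\phi\det E_\phi$. We count them through the zeros of the Gaussian field $(\phi,f)\mapsto E_\phi f$, where $f$ is a unit vector in $\mathbb{R}^M$. Let $f_1,\ldots,f_M$ be the standard basis and $\dot E_\phi=\partial_\phi E_\phi$. The Jacobian at $f=f_1$ is
\begin{equation}
\mathcal{J}=\det\big[\dot E_\phi f_1,E_\phi f_2,\ldots,E_\phi f_M\big],
\end{equation}
and it equals $\partial_\phi\det E_\phi$ when $E_\phi f_1=0$. We use the Kac-Rice formula \cite{AW} with the weight $\sgn\det E_0\,\sgn\partial_\phi\det E_\phi$, which is a difference of indicators of open sets. By orthogonal invariance,
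\begin{equation}
\frac d{d\phi}\Sigma(\cos\phi)=\text{const}\times\big\langle\mathcal{J}\sgn\det E_0\,\big|\,E_\phi f_1=0\big\rangle,\qquad0<\phi<\pi,
\end{equation}
with a constant that depends only on $M$.

The matrices $E_\phi$ and $\dot E_\phi$ are independent, and $E_0=E_\phi\cos\phi-\dot E_\phi\sin\phi$. Under the condition, $\dot E_\phi f_1$ is still a standard Gaussian vector, and the first column of $E_0$ is $-\sin\phi\,\dot E_\phi f_1$. The other columns are unaffected and satisfy $\langle E_\phi f_k|E_0f_k\rangle=\cos\phi\,E_0f_k$. Because $\mathcal{J}$ is linear in each column, the conditional average equals $-\cos^{M-1}\phi\,\langle|\det E|\rangle$. The values $\Sigma(0)=0$ and $\Sigma(1)=1$ fix the constant, and
\begin{equation}\label{Sigma}
\Sigma(c)=\frac2{\pi R_j(1/2)}\int_0^cd\tau\,\frac{\tau^{2j}}{\sqrt{1-\tau^2}} .
\end{equation}

Now put $c(p,q)=y^T(p)y(q)$. By Bulinskaya's lemma \cite{AW}, the zeros $p_i\in[0,2\pi)$ of $\xi$ are almost surely simple and hence finite in number. Let $\epsilon_i=\sgn\xi'(p_i)$. As $L$ is independent of $\xi$, no $\det L(p_i)$ vanishes, so $D_j$ is indeed odd, and
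\begin{equation}\label{Dcond}
\big\langle D_j^2\,\big|\,\xi\big\rangle=\sum_{i,l}\epsilon_i\epsilon_l\,\Sigma\big(c(p_i,p_l)\big).
\end{equation}
For $0<\eta<1$, the function $\Sigma(\eta c)$ is smooth and odd in $c\in[-1,1]$. We use $\partial_p\sgn\xi=2\sum_i\epsilon_i\delta(p-p_i)$ and $\langle\sgn\xi(p)\sgn\xi(q)\rangle=(2/\pi)\arcsin c$, and integrate by parts:
\begin{equation}\label{parts}
\Big\langle\sum_{i,l}\epsilon_i\epsilon_l\,\Sigma\big(\eta c(p_i,p_l)\big)\Big\rangle
=\frac1{2\pi}\int dp\,dq\,\arcsin c\ \partial_p\partial_q\Sigma(\eta c)
=-\frac1{2\pi}\int dp\,dq\,\frac{\eta\,\Sigma'(\eta c)\,\partial_pc\,\partial_qc}{\sqrt{1-c^2}} .
\end{equation}
There are no boundary terms, since in each step both factors are antiperiodic. This is where the odd dimension of $L$ is needed. The function $\arcsin c$ is Lipschitz, being $\pi/2$ minus a spherical distance. Points with $c^2=1$ do not contribute, because $\partial_qc=0$ there.

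The Taylor coefficients of $\Sigma$ are non-negative, and $\sum_{i,l}\epsilon_i\epsilon_l\,c(p_i,p_l)^m=\|\sum_i\epsilon_i\,y(p_i)^{\otimes m}\|^2\geq0$. As $\eta\to1$, the left side of \eqref{parts} therefore increases to the average of \eqref{Dcond}. On the right side the integrand stays bounded, since $|\partial_pc\,\partial_qc|\leq(1-c^2)\|y'(p)\|\|y'(q)\|$. With \eqref{Sigma} we find
\begin{equation}
\frac14R_j(1/2)\,\big\langle D_j^2\big\rangle=-\frac1{4\pi^2}\int dp\,dq\,\frac{c^{2j}\,\partial_pc\,\partial_qc}{1-c^2}.
\end{equation}
A real field has $|S|^2=c^2$ and $A=\partial_pc\,\partial_qc$. Summing over $j<N$ and comparing with \eqref{var} proves \eqref{identity}, and with it \eqref{res3}.

Finally, consider a chain with $\theta=1/2$. The function $G$ is non-decreasing, so replacing $\chi$ by $\Re\chi$ does not increase the integral \eqref{varchain}. But $\Re\chi(q-p)=y^T(p)y(q)$ for the antiperiodic real unit vector with the components $\sqrt{\rho_n}\cos[(n-\frac12)p]$ and $\sqrt{\rho_n}\sin[(n-\frac12)p]$. By \eqref{var}, the new integral is the variance for the real field $v=e^{ip/2}y$. Thus \eqref{res3} holds for the chain as well.

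\subsection{Chains in the Limit of Large Matrix Dimensions}
\label{appE}

The SSH chain gives the upper bound in \eqref{res4}. For the lower bound it suffices to consider chains with $\Var W\leq\sqrt N$. Let $\phi(t)=\arccos|\chi(t)|$. This is the Fubini-Study distance from $v(0)$ to $v(t)$ and hence Lipschitz. With the decreasing function $\Phi(\phi)=h(\cos^2\phi)$ on $[0,\pi/2]$, Eq.~\eqref{varchain} gives
\begin{equation}\label{energy}
\pi\Var W=\int_0^\pi dt\,\frac{\Phi(\phi)}{\sin^2\phi}\,|\chi'|^2\geq\int_0^\pi dt\,\Phi(\phi)\,\phi'^2 .
\end{equation}
Fix $\kappa>x^{-1/2}$ and $C>1$, and let $I=[C^{-1}N^{-1/2},CN^{-1/2}]$. All constants below, and the threshold for $N$, depend only on $\theta$, $\kappa$ and $C$. We claim that for large $N$ the function $\phi$ reaches each level $\alpha\in I$ no later than at $t=\kappa\alpha$.

Suppose that $\phi<\alpha$ on $[0,\kappa\alpha]$. On this interval $\Phi(\phi)/\sin^2\phi\geq N\alpha^{-2}\cos^{2N}\alpha$, which is at least a positive constant times $N^2$. By \eqref{energy} and the Cauchy-Schwarz inequality, $\chi=1+\mathcal{O}(1/N)$ there. Choose
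\begin{equation}
t=\frac{2\pi}{\lceil2\pi/(\kappa\alpha)\rceil}=\kappa\alpha\big[1-\mathcal{O}(N^{-1/2})\big]\leq\kappa\alpha .
\end{equation}
Since $2\pi/t$ is an integer, $\cos[(n-\frac12)t]\leq\cos(t/2)$ for every $n\in\mathbb{Z}$. Averaging with the weights $\rho_n$ gives
\begin{equation}
\cos\phi(t)\,\cos\Big[\Big(\theta-\frac12\Big)t+\arg\chi(t)\Big]\leq\cos\frac t2 .
\end{equation}
We expand the cosines, using $\arg\chi(t)=\mathcal{O}(1/N)$ and $\frac14-(\theta-\frac12)^2=x$. The result is $\phi(t)^2\geq xt^2-\mathcal{O}(N^{-3/2})$. As $x\kappa^2>1$, this exceeds $\alpha^2$ for large $N$, a contradiction.

The claim and the Cauchy-Schwarz inequality, applied up to the first passage of $\alpha$, give $\int dt\,\mathds{1}_{\{\phi<\alpha\}}\phi'^2\geq\alpha/\kappa$ for $\alpha\in I$. Moreover, $\Phi(\phi)\geq-\int_Id\alpha\,\Phi'(\alpha)\mathds{1}_{\{\phi<\alpha\}}$. Inserting both into \eqref{energy}, we obtain
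\begin{equation}
\pi\Var W\geq-\frac1\kappa\int_Id\alpha\,\alpha\,\Phi'(\alpha),
\end{equation}
where the right side no longer depends on the chain. As $N\to\infty$, the function $\Phi(\tau/\sqrt N)/N$ tends to $\Phi_\infty(\tau)=(1-e^{-\tau^2})/\tau^2$, uniformly on $[1/C,C]$. An integration by parts yields
\begin{equation}
\liminf_{N\to\infty}\frac{\inf\Var W}{\sqrt N}\geq\frac1{\pi\kappa}\left(\int_{1/C}^Cd\tau\,\Phi_\infty(\tau)-\Big[\tau\,\Phi_\infty(\tau)\Big]_{1/C}^C\right).
\end{equation}
The parenthesis tends to $\sqrt\pi$ as $C\to\infty$. Letting $\kappa\to x^{-1/2}$ completes the proof of \eqref{res4}.

\subsection{The Bound for General Fields}
\label{appF}

Equation~\eqref{chaos} reduces the problem to $N=1$, where we can use the rotation argument of Kindler, Kirshner and O'Donnell \cite{KKO}. Let $\ell=\lceil\pi\sqrt N/2\rceil$ and $\delta=\pi/(2\ell)\leq N^{-1/2}$. Take independent standard complex Gaussians $g_j,g_j'$. For $k=0,\ldots,\ell$, let $Y_k$ be the winding number of the scalar field
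\begin{equation}
\sum_{j=1}^rv_j(p)\big(g_j\cos k\delta+g_j'\sin k\delta\big).
\end{equation}
Consecutive fields have the correlation $\eta=\cos\delta$, and $1-\eta^{2m}\leq\min(m,N)/N$. We use that the $Y_k$ are integers, then \eqref{cov} in dimension one, and then \eqref{chaos} in dimension $N$:
\begin{equation}\label{rot}
\langle|Y_{k+1}-Y_k|\rangle\leq\big\langle(Y_{k+1}-Y_k)^2\big\rangle=2\sum_{m=1}^\infty(1-\eta^{2m})Q_m\leq\frac2N\Var W .
\end{equation}
The variables $Y_0$ and $Y_\ell$ are independent with mean $\theta$. Every integer $k$ satisfies $|k-\theta|\geq\theta+(1-2\theta)k$, so Jensen's inequality gives
\begin{equation}
\langle|Y_\ell-Y_0|\rangle\geq\langle|Y_0-\theta|\rangle\geq2x .
\end{equation}
By the triangle inequality and \eqref{rot}, we conclude that $2x\leq(2\ell/N)\Var W$. This is \eqref{res5}.

\end{document}
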